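# More Sentences Can Hurt: Maximum-Likelihood Type Estimation of Grammars from Long Sentences

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A Gibbs distribution on the parse trees of a grammar is easy to specify and hard to fit. The difficulty is the partition number, which is a sum over all parses of all sentences. For expressive grammars, often the only sums available are those over the parses of sentences in the corpus. Chi [4] built two estimates from such sums. The pseudo-likelihood (PL) type estimate normalizes each observed tree by the parses of its own sentence. The maximum-likelihood (ML) type estimate pools the parses of all the distinct observed sentences and normalizes every tree by the pooled sum. He proved that both are consistent when the distribution is fixed and the number $n$ of trees tends to infinity.

Normalization over observed points has since been studied for general discrete models. It has been applied to Boltzmann machines (Sugiyama et al. [11]), and it gives asymptotically efficient estimates under regularity conditions (Takenouchi and Kanamori [13], Takenouchi [12], Uehara et al. [14]). One of the loss functions in [14] is the pooled likelihood for the case where each sentence has one parse. However, these consistency and efficiency results also fix the distribution, so the sample eventually carries almost all the probability.

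A corpus of natural language is far from this situation, because long sentences are hardly ever repeated. On the other hand, one long sentence is already a large sample of rule applications, and for $n=1$ the two estimates coincide. This suggests a question. If the ML type estimate learns to parse from one long sentence, and also from a corpus that exhausts the language, does it learn to parse from the corpora in between?

We will show that it does not, and find exactly when it fails. We consider weighted context-free grammars which can parse every string and satisfy the mild conditions in §2. The corpus has $n$ trees with $m$ words each, where $m\to\infty$ and $(\log n)/m\to R$. Let $h$ be the entropy per word of the sentences and $H(\pi)$ the entropy of their word frequencies. The PL type estimate recovers the probabilities of parses given sentences for every $R$. The ML type estimate fails to recover them if and only if

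$$0<R<h<H(\pi).$$

The last inequality only says that the grammar predicts its own sentences better than a unigram model does. For every such grammar, one sentence is enough and $e^{mh}$ sentences are enough, but $e^{mh/2}$ sentences give a wrong parser. The result is asymptotic, but its scale is worth noting: with twenty words and two nats per word, $e^{mh}$ exceeds $10^{17}$.

The failure occurs because the pooled sum is dominated by atypical sentences. Domination by atypical terms is familiar from the random energy model (Derrida [6], Ben Arous et al. [2]). The closest statistical work we know is that of Biroli and Mézard [3] on kernel density estimates from exponentially many points. Our sum differs in that each sentence is counted only once and each term is itself a sum over parse trees. Moreover, to prove inconsistency for every grammar in the class, we must show that no adjustment of word weights can absorb the distortion. This is done by hypercontractivity.

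In §2 we describe the model and prove an exponential equipartition property for its sentences. In §3 we treat the PL type estimate. In §4 we compute the pooled partition number. The main result, Proposition 6, is in §5. There we also show that, over a whole interval of $R$, enlarging the corpus leaves the set of wrong limiting maximizers unchanged.

## 2 Gibbs Distributions for Long Sentences

Let $G$ be a context-free grammar with start symbol $S$, a finite vocabulary $\Sigma$ of at least two words, binary rules $A\to BC$ and lexical rules $A\to x$. We assume the following throughout.

- **(G1)** $S\to SS$ is a rule, and so is $S\to x$ for every word $x$.
- **(G2)** If $A\to x$ is a rule for one word $x$, it is a rule for every word.
- **(G3)** Every nonterminal occurs in some parse, and every nonterminal that has a binary rule derives a string containing $S$.

The rules required by (G1) and (G2) may have arbitrarily small weights, as in a grammar smoothed to accept ill-formed input. The grammar with all possible binary and lexical rules satisfies the three conditions.

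A tree may have any nonterminal as its root, and a parse is a tree with root $S$. A tree $\tau$ has a yield $Y(\tau)$ of $|\tau|$ words, and it has $2|\tau|-1$ nonterminal nodes. Let $f(\tau)$ be its vector of rule counts. For a real vector $\lambda$ indexed by the rules, put

$$Z_y(\lambda)=\sum_{Y(\omega)=y}e^{\lambda\cdot f(\omega)},\qquad P_\lambda(\omega|y)=\frac{e^{\lambda\cdot f(\omega)}}{Z_y(\lambda)},$$

where $\omega$ ranges over the parses of $y$. Fix a true parameter $\lambda_0$. Let $P_m$ be the distribution proportional to $e^{\lambda_0\cdot f(\omega)}$ on the parses with $m$ words. We also write $P_m(y)$ for the distribution of their yields.

Let $V$ be the space of vectors $v$ such that $v\cdot f(\omega)$ depends only on $Y(\omega)$. Let $V_0\subset V$ be the subspace for which it depends only on $|\omega|$. Put

$$d(\lambda)=\operatorname{dist}(\lambda,\lambda_0+V).$$

An estimate $\hat\lambda$ is *consistent for parsing* if $d(\hat\lambda)\to0$ in probability. The space $V^\perp$ is spanned by finitely many differences $f(\omega)-f(\omega')$ with $Y(\omega)=Y(\omega')$. Hence it is equivalent to require $P_{\hat\lambda}(\omega|y)\to P_{\lambda_0}(\omega|y)$ in probability for every fixed parse.

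It is convenient to normalize $\lambda_0$, as in Chi [5]. Let $\Gamma_A(z)=\sum e^{\lambda_0\cdot f(\tau)}z^{|\tau|}$, summed over the trees with root $A$, and let $w$ be the weight of $S\to SS$. By (G1), the coefficients of $w\Gamma_S$ are positive and supermultiplicative. They grow at most exponentially, so their $m$th roots converge to a limit $1/\rho\in(0,\infty)$.

For $0<z<\rho$ we have $\Gamma_S(z)\ge w\Gamma_S(z)^2$, hence $\Gamma_S(\rho)\le 1/w$. Since $A$ occurs in some parse, $\Gamma_A(\rho)$ is finite too. Evaluating each $\Gamma$ at $\rho$, define

$$p(A\to BC)=e^{\lambda_{0,A\to BC}}\frac{\Gamma_B\Gamma_C}{\Gamma_A},\qquad p(A\to x)=e^{\lambda_{0,A\to x}}\frac{\rho}{\Gamma_A}.$$

This is a probabilistic context-free grammar whose trees are finite with probability one, and $\log p-\lambda_0\in V_0$. We may therefore assume $\lambda_0=\log p$.

Let $p_A(y)$ be the probability that $A$ yields $y$, and let $p(y)=p_S(y)=Z_y(\lambda_0)$. By the choice of $\rho$,

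$$P_m(y)=p(y)/p_m,\qquad p_m=\sum_{|y|=m}p(y)=e^{-o(m)}. \tag{2.1}$$

We say that $X_m\to x$ *rapidly* if for every $\epsilon>0$ there is $c>0$ such that $P_m(|X_m-x|>\epsilon)\le e^{-cm}$ for large $m$. The letters $c$ and $C$ denote positive constants independent of $m$ and $n$.

Let $N_A$ be the number of nodes labelled $A$, and $N_\tau$ the number of nodes whose whole subtree is $\tau$. The next result is a version of the law of large numbers for fringe subtrees (Aldous [1]). We give a proof because we need the exponential bound.

**Proposition 1.** There are numbers $\theta_A>0$ with $\sum_A\theta_A=2$ such that, for every rule $A\to\gamma$ and every tree $\tau$ with root $A$,

$$\frac{N_A}{m}\to\theta_A,\qquad \frac{f_{A\to\gamma}}{m}\to\mu_{A\to\gamma}:=\theta_A\,p(A\to\gamma),\qquad \frac{N_\tau}{m}\to\theta_A\,p(\tau)\qquad\text{rapidly.}$$

**Proof.** Generate a parse from $p$ by a leftmost derivation. If step $j$ expands $A$, let $X_j$ be the indicator that the subtree started there is $\tau$, minus $p(\tau)$. Otherwise, or if the derivation has ended, let $X_j=0$.

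Given the steps before $j$, $X_j$ has mean zero, and it is determined by the next $2|\tau|-1$ steps. So along each residue class modulo $2|\tau|-1$, the $X_j$ are bounded martingale differences. On the event $|\omega|=m$,

$$\sum_{j\le 2m-1}X_j=N_\tau-p(\tau)N_A .$$

By Azuma's inequality and (2.1), $(N_\tau-p(\tau)N_A)/m\to0$ rapidly. In the same way, $(f_{A\to\gamma}-p(A\to\gamma)N_A)/m\to0$ rapidly.

Let $Q_{AB}$ be the expected number of children labelled $B$ of a node labelled $A$. Every node except the root is a child. Therefore the probability vector $x=(N_A/(2m-1))_A$ satisfies $x-xQ\to0$ rapidly. By compactness, $Q$ fixes some probability vector.

By (G3), $Q$ is irreducible on the nonterminals with binary rules. Its other rows are zero, and each remaining nonterminal appears on the right of a binary rule. By the Perron–Frobenius theorem, the fixed probability vector is unique and positive. Call it $\theta/2$. By compactness again, $x\to\theta/2$ rapidly. □

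In particular, the word frequencies converge rapidly to the positive distribution $\pi(x)=\sum_A\mu_{A\to x}$. The probability of a sentence is harder to control, since it is a sum over exponentially many parses.

**Proposition 2.** There is a number $h$ with $0<h\le H(\pi)$ such that $-\frac1m\log p(Y(\omega))\to h$ rapidly.

**Proof.** Fix $k\ge1$ and let $m>k$. Call the maximal subtrees with at most $k$ words *blocks*. Suppose there are $K$ blocks, with roots $A_i$ and yields $z_i$, so that $y=Y(\omega)=z_1\cdots z_K$. Removing everything below the roots of the blocks leaves a labelled binary tree with $K$ leaves, which we call the *skeleton*. Put

$$T=-\sum_{i=1}^K\log p_{A_i}(z_i).$$

The skeleton has $K-1$ internal nodes, so $K=2m-\sum_{|\tau|\le k}N_\tau$. By Proposition 1, $K/m$ converges rapidly to a number $\eta_k$. Since trees are finite with probability one, $\eta_k\to0$ as $k\to\infty$.

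For $|\tau|\le k$, the number of blocks equal to $\tau$ is $N_\tau$ minus the number of occurrences of $\tau$ as a child of a node with at most $k$ words. This is a finite linear combination of the $N_{\tau'}$. Hence $T/m$ converges rapidly to a number $h_k$.

Group the parses of a fixed $y$ by their skeleton and the lengths of their blocks. Within a group, $K$ and $T$ are constant, and the group has probability at most $e^{-T}$ under $p$. There are at most $\binom{m-1}{K-1}C^K$ groups with $K$ blocks, where $C$ does not depend on $k$. Also, by keeping the skeleton and summing over the trees with root $A_i$ and yield $z_i$,

$$p(y)\ge p_{\min}^K\,e^{-T}, \tag{2.2}$$

where $p_{\min}$ is the smallest rule probability.

Given $\epsilon>0$, choose $\eta>0$ so small that $p_{\min}^\eta\ge e^{-\epsilon}$ and $\sum_{K\le\eta m}\binom{m-1}{K-1}C^K\le e^{\epsilon m}$ for large $m$. Then choose $k$ with $\eta_k<\eta$. The event

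$$E=\{K\le\eta m,\ |T/m-h_k|\le\epsilon\}$$

fails with exponentially small probability. On $E$, (2.2) gives $p(y)\ge e^{-m(h_k+2\epsilon)}$.

At most $e^{m(h_k-3\epsilon)}$ sentences have $p(y)>e^{-m(h_k-3\epsilon)}$. Under $p$, their parses in $E$ have total probability at most

$$e^{m(h_k-3\epsilon)}\,e^{\epsilon m}\,e^{-m(h_k-\epsilon)}=e^{-\epsilon m}.$$

By (2.1), $-\frac1m\log p(y)$ thus lies in $[h_k-3\epsilon,\ h_k+2\epsilon]$ except with exponentially small $P_m$-probability. The intervals obtained from any two values of $\epsilon$ must intersect. So they all have a common point $h$, and the convergence follows.

Given all the nonterminal nodes, the words are independent. By (G2), each takes any given value with probability at most $1-c$. Hence $P_m(y)\le(1-c)^m$ and $h>0$.

Finally, for a positive distribution $\nu$ on $\Sigma$, write $\nu(y)$ for the product of its values on the words of $y$, and $\nu^m$ for the resulting distribution on $\Sigma^m$. By bounded convergence, the Kullback–Leibler distance satisfies

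$$\frac1m D(P_m\|\nu^m)\to-h-\sum_x\pi(x)\log\nu(x)\ \ge\ H(\pi)-h, \tag{2.3}$$

with equality for $\nu=\pi$. Taking $\nu=\pi$ gives $h\le H(\pi)$. □

The case $h=H(\pi)$ is very special, as the next result shows.

**Corollary 1.** If $h=H(\pi)$, then for every string $z$, the frequency of $z$ as a substring of $Y(\omega)$ tends to $\pi(z)$ in probability, and $p(z)\le\pi(z)/\theta_S$.

**Proof.** Let $E$ be the event that the frequency differs from $\pi(z)$ by more than $\epsilon$. Then $\pi^m(E)\le e^{-cm}$. By (2.3),

$$P_m(E)\le \frac{D(P_m\|\pi^m)+\log2}{cm}\to0.$$

The number of occurrences of $z$ is at least the sum of $N_\tau$ over the parses $\tau$ of $z$. Proposition 1 then gives $\theta_S\,p(z)\le\pi(z)$. □

**Remark.** Any limiting correlation between adjacent words therefore implies $h<H(\pi)$. As an example, take two nonterminals and two words, both labelled $\pm1$. Let each node branch or emit a word with probability $1/2$ each, and let each child independently copy its parent's label with probability $3/4$. Given the shape of the tree, the product of two words at distance $j$ in the tree has mean $2^{-j}$. By Proposition 1, a positive fraction of adjacent words are at distance $4$. Since $\pi$ is uniform, $h<H(\pi)$.

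## 3 Pseudo-Likelihood (PL) Type Estimation from Long Sentences

Let $\omega_1,\dots,\omega_n$ be i.i.d. samples from $P_m$. From now on, $m\to\infty$, $n=n(m)\ge1$, and

$$\frac{\log n}{m}\to R\in[0,\infty].$$

We write "w.h.p." for "with probability tending to one". If a uniformly bounded function of one sample converges in probability to a constant, so does its average over the $n$ samples. We use this without further comment.

Let $y_i=Y(\omega_i)$, let $Y_n$ be the set of distinct $y_i$, and let $\bar f$ be the average of the $f(\omega_i)$. The three objective functions of [4] are

$$L(\lambda)=\lambda\cdot\bar f-\log\sum_{y\in Y_n}Z_y(\lambda),$$

$$PL(\lambda)=\frac1n\sum_{i=1}^n\log P_\lambda(\omega_i|y_i),\qquad YL(\lambda)=\frac1n\sum_{i=1}^n\log\frac{Z_{y_i}(\lambda)}{\sum_{y\in Y_n}Z_y(\lambda)}.$$

They correspond to (6.8), (6.16) and (6.11) there, and

$$L=PL+YL. \tag{3.1}$$

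All three are nonpositive, invariant under translation by $V_0$, and Lipschitz with constant $4m$. The functions $L$ and $PL$ are concave, and $PL$ is invariant under translation by $V$.

Since a maximizer need not exist, we call $\hat\lambda$ an *ML type estimate* if

$$L(\hat\lambda)\ge L(\lambda)-o_P(m)\quad\text{for every fixed }\lambda.$$

This covers exact maximizers and points where $L$ is within $1$ of its supremum. When $n\to\infty$, it also covers the maximizers over $|\lambda|\le n$ used in [4]. A *PL type estimate* is defined in the same way.

**Proposition 3.** For every $\epsilon>0$ there is $c>0$ such that, for any sequence $n(m)\ge1$, w.h.p.

$$PL(\lambda)\le PL(\lambda_0)-cm\quad\text{for all }\lambda\text{ with }d(\lambda)\ge\epsilon.$$

In particular, every PL type estimate is consistent for parsing.

**Proof.** First fix $\lambda\notin\lambda_0+V$. There are parses $\tau,\tau'$ with the same yield such that

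$$r_\lambda=\frac{e^{\lambda\cdot f(\tau)}}{e^{\lambda\cdot f(\tau)}+e^{\lambda\cdot f(\tau')}}$$

differs from $r_{\lambda_0}$. Let $E$ be the event

$$N_\tau+N_{\tau'}\ge\theta_S\,p(\tau)\,m,\qquad\left|\frac{N_\tau}{N_\tau+N_{\tau'}}-r_{\lambda_0}\right|<\frac{|r_\lambda-r_{\lambda_0}|}2.$$

By Proposition 1, $P_m(E)\to1$.

Consider the distribution $\tilde P(\omega)=P_m(y)P_\lambda(\omega|y)$, where $y=Y(\omega)$. The subtrees equal to $\tau$ or $\tau'$ are disjoint. Exchanging $\tau$ and $\tau'$ at any of their positions changes neither the yield nor the set of these positions. So under $\tilde P$, given the positions and the rest of the tree, each position independently holds $\tau$ with probability $r_\lambda$. By Hoeffding's inequality, $\tilde P(E)\le e^{-3cm}$ for some $c=c(\lambda)>0$ and all large $m$. Hence

$$P_m\left(E\cap\{\tilde P(\omega)\ge e^{-2cm}P_m(\omega)\}\right)\le e^{-cm}.$$

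Thus the bounded variable $\frac1m\log\left(P_\lambda(\omega|y)/P_{\lambda_0}(\omega|y)\right)$ is w.h.p. below $-2c$. Averaging over the samples gives $PL(\lambda)\le PL(\lambda_0)-cm$ w.h.p.

By the Lipschitz bound and a finite cover, this inequality holds, with a smaller $c$, simultaneously on the sphere $\{\lambda_0+v: v\perp V,\ |v|=\epsilon\}$. Concavity and invariance under $V$ extend it to all $\lambda$ with $d(\lambda)\ge\epsilon$. □

## 4 The Pooled Partition Number

To study $L$, we need the exponential order of its normalizing sum. Put

$$W(y)=p(S\to SS)\,p(y),\qquad U_\lambda(y)=e^{\lambda_{S\to SS}}Z_y(\lambda).$$

By (G1), $W(yy')\ge W(y)W(y')$ and $U_\lambda(yy')\ge U_\lambda(y)U_\lambda(y')$. The logarithms of both functions are $O(|y|)$. For $a,b\ge0$ define

$$\Lambda_k(a,b,\lambda)=\frac1k\log\sum_{|y|=k}W(y)^aU_\lambda(y)^b=\frac1k\max_q\left\{H(q)+aE_q\log W+bE_q\log U_\lambda\right\}, \tag{4.1}$$

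where $q$ ranges over the distributions on $\Sigma^k$. The maximum is attained at $q\propto W^aU_\lambda^b$. Since $k\Lambda_k$ is superadditive,

$$\Lambda(a,b,\lambda):=\lim_{k\to\infty}\frac1k\log\sum_{|y|=k}p(y)^aZ_y(\lambda)^b=\sup_k\Lambda_k(a,b,\lambda)$$

exists. It is Lipschitz in $(a,b)$. By (2.1), $\Lambda(a,0,\lambda)\ge\Lambda(1,0,\lambda)=0$ for $0\le a\le1$. So for $0<R<\infty$ the following number is finite:

$$F_R(\lambda)=\inf_{0\le a\le1,\ 0<b\le1}\frac{aR+\Lambda(a,b,\lambda)}{b}. \tag{4.2}$$

With $a=1$, this has the usual form for a random energy model (compare [3]). The parameter $a$ accounts for the removal of repeated sentences.

**Proposition 4.** If $0<R<\infty$, then for every $\lambda$,

$$\frac1m\log\sum_{y\in Y_n}Z_y(\lambda)\to F_R(\lambda)\quad\text{in probability.}$$

**Proof.** The upper bound is a standard fractional moment argument. A sentence $y$ belongs to $Y_n$ with probability at most $\min(1,nP_m(y))\le(nP_m(y))^a$. Since $b\le1$,

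$$E\Big(\sum_{y\in Y_n}Z_y(\lambda)\Big)^b\le\sum_{|y|=m}(nP_m(y))^aZ_y(\lambda)^b=e^{m(aR+\Lambda(a,b,\lambda))+o(m)}.$$

Markov's inequality gives the upper bound.

For the lower bound, fix $F<F_R(\lambda)$. We claim that

$$aR+\Lambda(a,b,\lambda)-bF>0\quad\text{on the closed square }[0,1]^2.$$

For $b>0$ this follows from (4.2). For $b=0$ it holds because $R>0$, $\Lambda(a,0,\lambda)\ge0$ and $\Lambda(0,0,\lambda)=\log|\Sigma|>0$.

The continuous functions $\Lambda_{2^j}$ increase to $\Lambda$. By compactness, the same inequality holds on the whole square with some $\Lambda_k$ in place of $\Lambda$.

The expression maximized in (4.1) is continuous, concave in $q$ and affine in $(a,b)$. By the minimax theorem, a single $q$ makes the inequality hold for all $(a,b)\in[0,1]^2$. For this $q$, put

$$\xi_1=\frac{H(q)}k,\qquad \xi_2=R+\frac{H(q)+E_q\log W}{k},\qquad \xi_3=\frac{E_q\log U_\lambda}{k}.$$

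The four corners of the square give

$$\min(\xi_1,\xi_2)>0,\qquad \min(\xi_1,\xi_2)+\xi_3>F. \tag{4.3}$$

Choose empirical distributions $q_m\to q$ of $\lfloor m/k\rfloor$ elements of $\Sigma^k$. Let $B$ be the set of sentences made of $\lfloor m/k\rfloor$ such strings with empirical distribution $q_m$, followed by a fixed string that brings the length to $m$. Then $|B|=e^{m\xi_1+o(m)}$. By supermultiplicativity, uniformly for $y\in B$,

$$nP_m(y)\ge e^{m(\xi_2-\xi_1)-o(m)},\qquad Z_y(\lambda)\ge e^{m\xi_3-o(m)}.$$

Since $1-(1-x)^n\ge\frac12\min(1,nx)$ for $0\le x\le1$,

$$E|B\cap Y_n|\ge e^{m\min(\xi_1,\xi_2)-o(m)}\to\infty.$$

The events $\{y\in Y_n\}$ are pairwise negatively correlated, because $(1-x-x')^n\le(1-x)^n(1-x')^n$. So the variance of $|B\cap Y_n|$ is at most its mean, and w.h.p. $|B\cap Y_n|$ is at least half its mean. By (4.3), the sum over $B\cap Y_n$ alone then exceeds $e^{mF}$. □

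## 5 Maximum-Likelihood (ML) Type Estimation from Long Sentences

As in [4], we consider two kinds of data.

### Case One: the parse trees are observed

For $0<R<\infty$, Propositions 1 and 4 show that $L(\lambda)/m$ converges in probability to

$$\ell_R(\lambda)=\lambda\cdot\mu-F_R(\lambda).$$

By the Lipschitz bound, the convergence is uniform on compact sets. The limit is concave, continuous and invariant under $V_0$. Let $M_R$ be the set of its maximizers.

We first examine $\ell_R$ on $\lambda_0+V$. For a function $u$ on $\Sigma$, let $v_u$ give the value $u(x)$ to each rule $A\to x$ and the value $0$ to each binary rule. Then $v_u\in V$ and $v_u\cdot\mu=\pi\cdot u$.

Every sentence $x_1\cdots x_m$ has a parse that uses only $S$. Hence for $v\in V$, all its parses satisfy

$$v\cdot f(\omega)=(m-1)v_{S\to SS}+\sum_jv_{S\to x_j}.$$

Modulo $V_0$, every $v\in V$ is therefore of the form $v_u$ with $\pi\cdot u=0$.

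For such $u$, let $J(a,b,u)$ be the ratio in (4.2) at $\lambda=\lambda_0+v_u$. The sum defining $\Lambda$ is then

$$\sum_{y=x_1\cdots x_m}p(y)^{a+b}e^{b\sum_ju(x_j)}=p_m\,E_{P_m}\left[p(y)^{a+b-1}e^{b\sum_ju(x_j)}\right].$$

Jensen's inequality and Propositions 1 and 2 give $\Lambda\ge(1-a-b)h$. That is,

$$J(a,b,u)\ge\frac{aR+(1-a)h}{b}-h. \tag{5.1}$$

If we keep only a sentence that repeats one word, we get instead

$$J(a,b,u)\ge\max_xu(x)-C/b, \tag{5.2}$$

with $C$ independent of $a$, $b$ and $u$.

**Proposition 5.** Let $0<R<\infty$. Then $M_R$ is nonempty and compact modulo $V_0$. For $\lambda^*\in M_R$ and $\epsilon>0$, there is $c>0$ such that w.h.p.

$$L(\lambda)\le L(\lambda^*)-cm\quad\text{whenever }\operatorname{dist}(\lambda,M_R)\ge\epsilon. \tag{5.3}$$

Hence $\operatorname{dist}(\hat\lambda,M_R)\to0$ in probability for every ML type estimate.

**Proof.** By concavity, the first statement follows if $\ell_R(\lambda_0+tv)\to-\infty$ as $t\to\infty$ for each $v\notin V_0$.

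Let $v\notin V$. By Proposition 3 and the concavity of $PL$, w.h.p.

$$L(\lambda_0+tv)\le PL(\lambda_0+tv)\le-ctm\quad\text{for }t\ge1.$$

So $\ell_R(\lambda_0+tv)\le-ct$.

Let $v\in V\setminus V_0$. We may take $v=v_u$ with $\pi\cdot u=0$ and $u\ne0$, so that $\max u>0$. Write $J=J(a,b,tu)$. By (5.1), $1/b\le(J+h)/\min(R,h)$. Substituting in (5.2) gives

$$J+\frac{C(J+h)}{\min(R,h)}\ge t\max u.$$

Thus $J\to\infty$ uniformly in $(a,b)$. Since $v_u\cdot\mu=0$, it follows that $\ell_R(\lambda_0+tv)\to-\infty$.

The set $\{\operatorname{dist}(\lambda,M_R)=\epsilon\}$ is compact modulo $V_0$, so (5.3) holds on it by uniform convergence. The segment from $\lambda^*$ to any point farther from $M_R$ crosses this set. Concavity of $L$ then gives (5.3) in general. □

It remains to decide whether $M_R$ meets $\lambda_0+V$. For this we use the following form of Gross's theorem [8]. It results from the logarithmic Sobolev inequality on a finite probability space and its tensorization (Diaconis and Saloff-Coste [7]; see also Mossel et al. [9]).

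*Let $\nu$ be a positive distribution on $\Sigma$. For a function $g$ on $\Sigma^m$, let $T_tg(y)$ be the expectation of $g$ after each word of $y$ is independently resampled from $\nu$ with probability $1-e^{-t}$. There is $\kappa>0$, depending only on $\nu$, such that for all $m$, $g$, $t\ge0$ and $\alpha>1$,*

$$\|T_tg\|_\alpha\le\|g\|_\beta,\qquad \beta=1+(\alpha-1)e^{-\kappa t}, \tag{5.4}$$

*where the norms are taken with respect to $\nu^m$.*

We can now state the main result.

**Proposition 6.** Let $\hat\lambda$ be any ML type estimate.

(1) If $R=0$, or $R\ge h$, or $h=H(\pi)$, then $\hat\lambda$ is consistent for parsing.

(2) If $0<R<h<H(\pi)$, there is $c>0$, depending only on $G$, $\lambda_0$ and $R$, such that w.h.p. $d(\hat\lambda)\ge c$. Moreover, for an independent test parse $\omega$ from $P_m$ with yield $y$, w.h.p.

$$P_{\hat\lambda}(\omega|y)\le e^{-cm}P_{\lambda_0}(\omega|y).$$

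**Proof.** (1) Put $r=\min(R,h)$, and let $I_n$ be the empirical distribution of the sentences. We have $E[I_n(y_i)\,|\,y_i]\le1/n+P_m(y_i)$. By Proposition 2 and Markov's inequality, for each $\epsilon>0$ the fraction of indices with $I_n(y_i)>e^{-m(r-\epsilon)}$ tends to zero in probability. The empirical distribution maximizes the likelihood, and all the $\log I_n(y_i)$ are nonpositive. Therefore

$$\sup_\lambda YL(\lambda)\le\frac1n\sum_i\log I_n(y_i)\le-mr+o_P(m). \tag{5.5}$$

It suffices to find a fixed $\lambda'\in\lambda_0+V$ with

$$YL(\lambda')\ge-mr-o_P(m). \tag{5.6}$$

Indeed, (3.1), (5.5) and (5.6) then give $PL(\hat\lambda)\ge PL(\lambda_0)-o_P(m)$, and Proposition 3 applies.

If $R\ge h$, take $\lambda'=\lambda_0$. Since $\sum_{y\in Y_n}p(y)\le1$,

$$YL(\lambda_0)\ge\frac1n\sum_i\log p(y_i)=-mh+o_P(m).$$

If $R=0$, again take $\lambda'=\lambda_0$. By rapid convergence and a union bound, w.h.p. all the $p(y_i)$ lie between $e^{-m(h+\epsilon)}$ and $e^{-m(h-\epsilon)}$. So $YL(\lambda_0)\ge-2\epsilon m-\log n$ w.h.p., for every $\epsilon>0$.

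If $h=H(\pi)$ and $R<h$, take $\lambda'=\lambda_0+v_u$ with $u=-\log\pi$. Then $Z_y(\lambda')=p(y)/\pi(y)$, which is at most $1/\theta_S$ by Corollary 1. Also

$$\frac1n\sum_i\log Z_{y_i}(\lambda')=m(H(\pi)-h)+o_P(m)=o_P(m).$$

Hence $YL(\lambda')\ge-\log n-o_P(m)$. This proves (5.6) in all three cases.

(2) We will show that $M_R$ does not meet $\lambda_0+V$. Since $M_R$ is compact modulo $V_0$, the two sets are then a positive distance apart, and the first assertion follows from Proposition 5. The second follows by applying Proposition 3, with $n=1$, to the test parse.

Suppose instead that $\lambda'=\lambda_0+v_u\in M_R$, where $\pi\cdot u=0$.

*Step 1: the optimal exponents satisfy $a+b>1$.* Choose $r$ with $R<r<h$. The sentences in $Y_n$ with $p(y)\le e^{-mr}$ have total probability at most $ne^{-mr}$. By Proposition 2, the sentences of length $m$ with $p(y)>e^{-mr}$ also have exponentially small total probability. So $F_R(\lambda_0)<0$ by Proposition 4.

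Since $\ell_R(\lambda')\ge\ell_R(\lambda_0)$ and $v_u\cdot\mu=0$, we get $F_R(\lambda')<0$. By (5.1), whenever $J(a,b,u)<0$,

$$aR+(1-a)h<bh.$$

This implies both $b>R/h$ and $a+b>1$. By continuity, the infimum in (4.2) at $\lambda'$ is therefore attained, at a pair $(a,b)$ with

$$\alpha:=a+b>1.$$

We fix this pair.

*Step 2: adding noise to the words.* Define a positive distribution on $\Sigma$ by

$$\nu(x)=\zeta^{-1}e^{-bu(x)/(\alpha-1)},$$

where $\zeta$ is the normalizing constant. Let $p^t$ have the same binary rule probabilities as $p$, and

$$p^t(A\to x)=e^{-t}p(A\to x)+(1-e^{-t})\,\nu(x)\sum_{x'}p(A\to x').$$

By (G2), $p^t$ uses exactly the rules of $G$. Put $\lambda(t)=\log p^t+v_u$, so that $\lambda(0)=\lambda'$. Since $\sum_xp^t(A\to x)$ does not depend on $t$,

$$(\lambda(t)-\lambda')\cdot\mu=\sum_{A\to x}\theta_A\,p(A\to x)\log\frac{p^t(A\to x)}{p(A\to x)}=O(t^2). \tag{5.7}$$

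*Step 3: the noise lowers $F_R$ to first order.* Let $g(y)=P_m(y)/\nu(y)$ on $\Sigma^m$. A sentence from $p^t$ is a sentence from $p$ in which each word is resampled from $\nu$ with probability $1-e^{-t}$. This operation is reversible with respect to $\nu^m$, so

$$p^t(y)=p_m\,\nu(y)\,T_tg(y).$$

Using $e^{bu(x)}=(\zeta\nu(x))^{1-\alpha}$ and then Hölder's inequality,

$$\sum_{|y|=m}p(y)^aZ_y(\lambda(t))^b=p_m^\alpha\,\zeta^{m(1-\alpha)}E_{\nu^m}\left[g^a(T_tg)^b\right]\le p_m^\alpha\,\zeta^{m(1-\alpha)}\|g\|_\alpha^a\,\|T_tg\|_\alpha^b. \tag{5.8}$$

Equality holds at $t=0$.

For $s>1$, put

$$D_s=\frac1{s-1}\log E_{P_m}\left[g^{s-1}\right],$$

so that $\log\|g\|_s=(1-1/s)D_s$. By Jensen's inequality, $D_s$ is nondecreasing in $s$ and is at least $D(P_m\|\nu^m)$. With $\beta$ as in (5.4),

$$\log\frac{\|T_tg\|_\alpha}{\|g\|_\alpha}\le\Big(1-\frac1\beta\Big)D_\beta-\Big(1-\frac1\alpha\Big)D_\alpha\le-\Big(\frac1\beta-\frac1\alpha\Big)D(P_m\|\nu^m).$$

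Divide (5.8) by its value at $t=0$, take logarithms, and divide by $bm$. Letting $m\to\infty$ and using (2.3),

$$F_R(\lambda(t))\le\frac{aR+\Lambda(a,b,\lambda(t))}{b}\le F_R(\lambda')-\Big(\frac1\beta-\frac1\alpha\Big)\big(H(\pi)-h\big).$$

Together with (5.7), this gives

$$\ell_R(\lambda(t))-\ell_R(\lambda')\ge\frac{\kappa(\alpha-1)}{\alpha^2}\big(H(\pi)-h\big)\,t-O(t^2).$$

The right side is positive for small $t>0$, which contradicts $\lambda'\in M_R$. □

One might hope that, once the estimate has gone wrong, more data at least keep moving it. The next result shows that the corpus can grow by an exponential factor with no effect on $M_R$.

**Proposition 7.** There are numbers $0\le R_1<R_2\le h$ such that, for all $R\in(R_1,R_2)$, $M_R$ is the set of maximizers of $\lambda\cdot\mu-\Lambda(1,1,\lambda)$.

**Proof.** Put $s=a/b$ and $t=(1-a)/b$. For $s\ge0$ and $s+t>0$, define $\Phi(s,t,\lambda)=\Lambda(a,b,\lambda)/b-\lambda\cdot\mu$. By (4.1),

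$$\Phi(s,t,\lambda)=\sup_{k,q}\frac1k\Big\{s\big(H(q)+E_q\log W\big)+tH(q)+E_q\log U_\lambda\Big\}-\lambda\cdot\mu.$$

So $\Phi$ is jointly convex. It is nonincreasing in $s$, because $\sum_{|y|=k}W(y)\le1$. It is also invariant under $V_0$. Formula (4.2) becomes

$$-\ell_R(\lambda)=\inf\{sR+\Phi(s,t,\lambda):\ s,t\ge0,\ s+t\ge1\}. \tag{5.9}$$

In particular, $\Phi(1,0,\cdot)\ge-\ell_R-R$. By the proof of Proposition 5, $\Phi(1,0,\cdot)$ attains its minimum $\Phi^*$ at some $\lambda^*$. The point $(1,0,\lambda^*)$ is interior to the domain of $\Phi$. Hence the zero subgradient in $\lambda$ extends to a subgradient $(-R_1,\delta,0)$ of $\Phi$ (Rockafellar [10], Theorem 23.9). Monotonicity in $s$ gives $R_1\ge0$.

We claim that $\delta>0$. At $(1,-\frac12,\lambda^*)$, the maximizing $q$ for each $k$ is proportional to $W^2U_{\lambda^*}^2$. By (G2), changing one word changes this weight by a bounded factor, so $H(q)\ge ck$. Using the same $q$ at $t=0$ gives

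$$\Phi^*\ge\Phi(1,-\tfrac12,\lambda^*)+c/2\ge\Phi^*-\delta/2+c/2.$$

So $\delta\ge c$.

Put $R_2=R_1+\delta$ and let $R_1<R<R_2$. The subgradient inequality reads

$$sR+\Phi(s,t,\lambda)\ge R+\Phi^*+(s+t-1)(R-R_1)+t(R_2-R).$$

On the region in (5.9), the last two terms are nonnegative, and their sum tends to zero only if $(s,t)\to(1,0)$. Hence $\max\ell_R=-R-\Phi^*$. By continuity, $\lambda\in M_R$ exactly when $\Phi(1,0,\lambda)=\Phi^*$.

Finally, for $R\ge h$, Proposition 3 with (5.5) and (5.6) gives

$$\max\ell_R=\lim PL(\lambda_0)/m-h=\lambda_0\cdot\mu.$$

This does not depend on $R$, so $R_2\le h$. □

### Case Two: only the sentences are observed

In this case the estimate of [4] maximizes $YL$. In the same range of corpus sizes, $YL$ prefers the grammar with all weights equal to every grammar that parses nearly correctly.

**Corollary 2.** If $0<R<h<H(\pi)$, there is $c>0$ such that w.h.p.

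$$YL(\lambda)\le YL(0)-cm\quad\text{for all }\lambda\text{ with }d(\lambda)\le c.$$

**Proof.** Fix $\lambda^*\in M_R$. By the proof of Proposition 6, (5.3) applies to all of $\lambda_0+V$. By Proposition 3, w.h.p. $PL(\lambda^*)\le PL(\lambda_0)$. Using (3.1) and (5.5), w.h.p., uniformly for $\lambda\in\lambda_0+V$,

$$YL(\lambda)=L(\lambda)-PL(\lambda_0)\le YL(\lambda^*)-cm\le-mR-cm+o_P(m).$$

By (G2), $Z_y(0)$ is the same for all sentences of length $m$. Hence $YL(0)=-\log|Y_n|\ge-\log n$. The Lipschitz bound extends the resulting inequality to a neighborhood of $\lambda_0+V$, with a smaller $c$. □
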